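\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\und}{under}
\DeclareMathOperator{\ovr}{over}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Vm}{V^{\otimes m}}
\newcommand{\RU}{R_{\mathrm U}}
\newcommand{\RO}{R_{\mathrm O}}
\newcommand{\RW}{R_{\mathrm W}}
\newcommand{\bz}{\mathbf z}

\title{A Single-Letter Formula for Exact Common Information\\ via Nonnegative Matrix Under-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
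Nonnegative matrix under-approximation asks for nonnegative factors $W$ and $H$, of inner dimension $K$ and with $WH\le V$, that capture as much as possible of the total mass of a nonnegative matrix $V$. In this paper, we determine, for every fixed $V$, how fast $K$ must grow with $m$ to under-approximate the Kronecker power $\Vm$. Above an explicit exponential rate the captured fraction of the mass tends to one, and below it the fraction tends to zero. The rate is a minimum, over the exact nonnegative factorizations of $V$ itself, of an optimal transport value minus two entropies. We show that it is also the exact common information rate of two finitely valued random variables with joint law $V$. This answers the question of Kumar, Li and El Gamal (2014) whether that rate has a single-letter expression: the upper bound of Yu and Tan is always tight. The proof uses a coupling that reads the row index and the column index in opposite orders. For finite alphabets, the same argument determines the R\'enyi common information of every order in $(1,\infty]$ and the rate region of exact channel synthesis. Finally, we compare with the threshold for over-approximation, and show that either threshold can be the smaller one.
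\end{abstract}

\section{Introduction}

An exact nonnegative matrix factorization (NMF) of $V\in\mathbb R_+^{F\times N}$ is an identity $V=WH$ with $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times N}$. The least possible $K$ is the nonnegative rank $\rank_+(V)$, which is NP-hard to compute~\cite{Vav}. Leplat, Nesterov, Gillis and Glineur~\cite{LNGG} search for exact NMFs by approaching $V$ from one side, through the problems
\begin{align}
\und_K(V)&=\sup\big\{\|WH\|_1 \;\big|\; W\in\mathbb R_+^{F\times K},\ H\in\mathbb R_+^{K\times N},\ WH\le V\big\},\label{eq:under}\\
\ovr_K(V)&=\inf\big\{\|WH\|_1 \;\big|\; W\in\mathbb R_+^{F\times K},\ H\in\mathbb R_+^{K\times N},\ WH\ge V\big\}.\label{eq:over}
\end{align}
Inequalities are entrywise, and $\|\cdot\|_1$ sums the absolute values of the entries. Both feasible sets become convex after a change of variables. Under-approximations are also used to obtain sparse factors~\cite{GG}.

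A $2$-by-$2$ example in~\cite{LNGG} shows that one-sided constraints increase the error, and the two formulations are compared there numerically. This raises two questions. How many additional factors does a one-sided constraint cost? Is one side always cheaper than the other? We study them for the Kronecker powers $\Vm$ of a fixed matrix. In this setting, the question for~\eqref{eq:under} amounts to an open problem in information theory.

Throughout, $V$ is scaled so that $\|V\|_1=1$. It is then the joint law of a random row index $X$ and a random column index $Y$, and $\Vm$ is the law of $m$ independent copies of this pair.

\subsection{Common information}\label{sec:earlier}

An exact NMF can be normalized as $V=\sum_z\lambda_zp_zq_z^\top$, where $\lambda$, $p_z$ and $q_z$ are probability vectors. It describes a variable $Z\sim\lambda$ given which $X$ and $Y$ are independent. Wyner's common information~\cite{Wyn} is the minimum $\RW(V)$ of the mutual information $I(Z;X,Y)$ over all exact NMFs. It is the exponential growth rate of the number of factors needed to approximate $\Vm$ in the $\ell_1$ norm when errors of both signs are allowed; see~\cite{Cuff,BJLP,YT18}.

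Kumar, Li and El Gamal~\cite{KLE} considered the case where no error is allowed. Let $G(V)$ be the least entropy of the weight vector $\lambda$ in an exact NMF of $V$. The \emph{exact common information rate} is
\begin{equation}\label{eq:G}
\overline G(V)=\lim_{m\to\infty}\frac1m\,G(\Vm).
\end{equation}
It is the least expected description length, per copy, of the shared randomness from which two separate processors can generate $X$ and $Y$ exactly. They asked whether $\overline G=\RW$, and whether $\overline G$ has a single-letter expression, that is, a description by one finite-dimensional optimization problem with no limit over $m$.

The closest work to ours is that of Yu and Tan~\cite{YT20}. They identified $\overline G$ with the R\'enyi common information of order $\infty$, and proved single-letter upper and lower bounds on it. Their bounds meet for doubly symmetric $2$-by-$2$ matrices, where they show that $\overline G>\RW$ can occur. They obtained similar pairs of bounds for the R\'enyi common information of orders in $(1,2]$~\cite{YT18} and for exact channel synthesis~\cite{YTcs}. Yu~\cite{Yu} treated all orders above one in the doubly symmetric $2$-by-$2$ case. The monograph~\cite{YTbook} surveys the subject. As far as we know, all three problems have remained open for general matrices.

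\subsection{Contribution and outline of the paper}

We close these gaps for all finite alphabets. In each case the achievable rate found by Yu and Tan is optimal, and our contribution is the matching converse.

Section~\ref{sec:rates} defines two rates, $\RU(V)$ and $\RO(V)$, and states the main results: $\RU(V)$ is a sharp threshold for~\eqref{eq:under} on Kronecker powers (Theorem~\ref{th:under}), and $\overline G(V)=\RU(V)$ (Theorem~\ref{th:exact}). Section~\ref{sec:coupling} contains the main step, which turns a factorization on $m$ letters into a factorization on one letter. Section~\ref{sec:proofs} proves the two theorems, and determines the R\'enyi common information of all orders in $(1,\infty]$ (Theorem~\ref{th:renyi}) and the rate region of exact channel synthesis (Theorem~\ref{th:channel}). We prove the achievability parts as well, to keep the paper self-contained. Section~\ref{sec:examples} shows that $\RU$ and the over-approximation threshold $\RO$ can be ordered either way.

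\begin{remark}[Scope]
Our results concern global optima for a fixed $V$ as $m$ grows, and all constants may depend on $V$. The formula for $\RU(V)$ is a finite-dimensional but nonconvex problem, and we do not claim that it can be solved in polynomial time.
\end{remark}

\section{Rates for the two formulations}\label{sec:rates}

Let $\cF=\{1,\dots,F\}$ and $\cN=\{1,\dots,N\}$. Logarithms are natural, $h$ denotes entropy, and $D$ denotes the Kullback--Leibler divergence. A \emph{probability matrix} is a nonnegative matrix whose entries sum to one. We write $\Delta_V$ for the set of probability matrices supported in $\supp V$.

A \emph{mixture} is a finite family $P=(\lambda_z,p_z,q_z)_z$, where the weights $\lambda_z>0$ sum to one and $p_z,q_z$ are probability vectors. It \emph{represents} the matrix $\sum_z\lambda_zp_zq_z^\top$. We identify $P$ with the law $P(z,f,n)=\lambda_zp_z(f)q_z(n)$ of a triple $(Z,X,Y)$. A probability matrix has nonnegative rank at most $K$ exactly when it is represented by a mixture with at most $K$ components.

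\subsection{Under-approximation rate via optimal transport}

Put $c_{fn}=-\log V_{fn}$ on $\supp V$. Call a pair $(p,q)$ of probability vectors \emph{admissible} if $pq^\top\in\Delta_V$. Let $\Pi(p,q)$ be the set of couplings of $p$ and $q$, that is, of probability matrices with row sums $p$ and column sums $q$. For an admissible pair, define
\begin{equation}\label{eq:phi}
\varphi_\infty(p,q)=\max_{\gamma\in\Pi(p,q)}\langle c,\gamma\rangle-h(p)-h(q).
\end{equation}
The transport problem in~\eqref{eq:phi} is dual to a rank-one under-approximation problem, a connection due to Gillis~\cite{Gil} and recalled in~\cite{LNGG}. Indeed, exponentiating the dual variables gives
\[
\varphi_\infty(p,q)=\min\Big\{\sum_fp_f\log\frac{p_f}{u_f}+\sum_nq_n\log\frac{q_n}{v_n}\;\Big|\;u,v\ge0,\ uv^\top\le V\Big\}.
\]
The under-approximation rate is the following minimum over mixtures:
\begin{equation}\label{eq:RU}
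\RU(V)=\min\Big\{\sum_z\lambda_z\,\varphi_\infty(p_z,q_z)\;\Big|\;V=\sum_z\lambda_zp_zq_z^\top\Big\}.
\end{equation}
By Lemma~\ref{lem:lsc} below, it is attained with at most $FN$ components. It is the upper bound on $\overline G(V)$ from~\cite{YT20}.

\begin{theorem}\label{th:under}
Let $V$ be a probability matrix, let $R\ge0$, and let $K_m=\lfloor e^{mR}\rfloor$.
\begin{enumerate}
\item[(a)] If $R<\RU(V)$, there is $\kappa>0$ such that $\und_{K_m}(\Vm)\le e^{-\kappa m}$ for all $m\ge1$.
\item[(b)] If $R>\RU(V)$, there is $\kappa>0$ such that $\und_{K_m}(\Vm)\ge1-e^{-\kappa m}$ for all large $m$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:exact}
For every probability matrix $V$,
\[
\overline G(V)=\RU(V).
\]
Moreover, $\log\rank_+(\Vm)\ge G(\Vm)\ge m\RU(V)$ for all $m\ge1$.
\end{theorem}

The proofs apply to a family of error measures. For probability matrices $S\in\Delta_V$, the R\'enyi divergences are
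\[
D_\alpha(S\|V)=\frac1{\alpha-1}\log\sum_{\supp V}S_{fn}^\alpha V_{fn}^{1-\alpha}\quad(1<\alpha<\infty),\qquad
D_\infty(S\|V)=\log\max_{\supp V}\frac{S_{fn}}{V_{fn}}.
\]
They are $+\infty$ for $S\notin\Delta_V$, and they satisfy $D_\alpha\ge D\ge0$. The largest multiple of $S$ lying below $V$ has mass $e^{-D_\infty(S\|V)}$. Therefore
\begin{equation}\label{eq:Dinf}
-\log\und_K(V)=\inf\big\{D_\infty(S\|V)\;\big|\;S\text{ a probability matrix},\ \rank_+(S)\le K\big\}.
\end{equation}
For $\alpha\in(1,\infty]$, put $\tau=1/(\alpha-1)\in[0,\infty)$, and extend~\eqref{eq:phi} by
\[
C_\alpha(p,q)=\max_{\gamma\in\Pi(p,q)}\big[\langle c,\gamma\rangle-\tau D(\gamma\|pq^\top)\big],\qquad
\varphi_\alpha(p,q)=C_\alpha(p,q)-h(p)-h(q).
\]
For a mixture $P$ with admissible components, write $\varphi_\alpha(P)=\sum_z\lambda_z\varphi_\alpha(p_z,q_z)$. For $T\in\Delta_V$, let $\Phi_\alpha(T)$ be the infimum of $\varphi_\alpha(P)$ over the mixtures representing $T$. The cost $c$ is always that of $V$, and $\RU(V)=\Phi_\infty(V)$.

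\begin{lemma}\label{lem:lsc}
The function $\Phi_\alpha$ is finite and lower semicontinuous on $\Delta_V$. The infimum defining it is attained by a mixture with at most $FN$ components.
\end{lemma}

\begin{proof}
The admissible pairs form a finite union of compact sets, one for each rectangle contained in $\supp V$. On each of them $\varphi_\alpha$ is continuous, because the polytope $\Pi(p,q)$ depends continuously on $(p,q)$ and $D(\gamma\|pq^\top)=h(p)+h(q)-h(\gamma)$. Hence the points $(pq^\top,\varphi_\alpha(p,q))$ form a compact set, whose convex hull is compact too.

Every $T\in\Delta_V$ is a mixture of point masses, and $\Phi_\alpha(T)$ is the least $t$ such that $(T,t)$ lies in this hull. This gives finiteness, attainment and lower semicontinuity. Once the components of an optimal mixture are fixed, the weights solve a linear program with $FN$ equality constraints. A basic optimal solution has at most $FN$ nonzero weights.
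\end{proof}

\subsection{Over-approximation rate via relaxed common information}

For comparison, we give the corresponding statement for~\eqref{eq:over}. Define
\begin{equation}\label{eq:RO}
\RO(V)=\sup_{T\in\Delta_V}\ \min\big\{I(Z;X,Y)\;\big|\;(X,Y)\sim T,\ I(X;Y\,|\,Z)\le D(T\|V)\big\},
\end{equation}
where $Z$ ranges over finitely valued variables.

\begin{theorem}\label{th:over}
Let $V$ be a probability matrix, let $R\ge0$, and let $K_m=\lfloor e^{mR}\rfloor$.
\begin{enumerate}
\item[(a)] If $R<\RO(V)$, there is $\kappa>0$ such that $\ovr_{K_m}(\Vm)\ge e^{\kappa m}$ for all $m\ge1$.
\item[(b)] If $R>\RO(V)$, there is $\kappa>0$ such that $\ovr_{K_m}(\Vm)\le1+e^{-\kappa m}$ for all large $m$.
\end{enumerate}
\end{theorem}

The inner minimum in~\eqref{eq:RO} is the relaxed Wyner common information of Gastpar and Sula~\cite{GS}. Yu~\cite{Yu} uses it to study R\'enyi common information of negative orders, of which over-approximation is the extreme case, and we claim no priority for the expression~\eqref{eq:RO}. The proof of Theorem~\ref{th:over} uses standard methods and is given in Appendix~\ref{app:over}.

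\section{A crossed coupling}\label{sec:coupling}

A converse for~\eqref{eq:under} needs a good coupling between the two vectors of each rank-one term of a factorization. These vectors are laws on $\cF^m$ and $\cN^m$, and they need not be products. The usual method couples the letters one at a time, conditionally on the two pasts~\cite{Mar}, and this is how the lower bound of~\cite{YT20} is obtained. However, the coupling makes the two pasts dependent. The products of the conditional laws then need not average to the matrix being factorized.

We condition instead on the past of the row index and the future of the column index. Write $x_{<i}=(x_1,\dots,x_{i-1})$ and $y_{>i}=(y_{i+1},\dots,y_m)$. For a law $p$ on $\cF^m$ and $a\in\cF^{i-1}$, let $p(a)$ be the probability that $x_{<i}=a$, and let $p(\cdot|a)$ be the conditional law of $x_i$. For a law $q$ on $\cN^m$ and $b\in\cN^{m-i}$, let $q(b)$ be the probability that $y_{>i}=b$, and let $q(\cdot|b)$ be the conditional law of $y_i$. Conditional laws given null events are chosen arbitrarily.

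\begin{lemma}\label{lem:cross}
For every $i$, $a\in\cF^{i-1}$ and $b\in\cN^{m-i}$, let $\gamma_{i,a,b}$ be any coupling of $p(\cdot|a)$ and $q(\cdot|b)$. Then
\begin{equation}\label{eq:cross}
\Gamma(x,y)=\prod_{i=1}^m\gamma_{i,x_{<i},y_{>i}}(x_i,y_i)
\end{equation}
is a coupling of $p$ and $q$. Moreover, for every $i$,
\begin{equation}\label{eq:marg}
\Gamma\big(x_{<i}=a,\ y_{>i}=b,\ x_i=f,\ y_i=n\big)=p(a)\,q(b)\,\gamma_{i,a,b}(f,n).
\end{equation}
\end{lemma}

\begin{proof}
The $j$th factor of~\eqref{eq:cross} depends only on $x_1,\dots,x_j$ and $y_j,\dots,y_m$. Thus $y_1$ occurs only in the first factor, and summing over $y_1$ turns that factor into $p(x_1)$. Now $y_2$ occurs only in the second factor, and summing over $y_2$ turns it into $p(x_2|x_1)$. Continuing, summation over $y_1,\dots,y_{i-1}$ replaces the first $i-1$ factors by $p(x_{<i})$. Summation over all of $y$ gives $p(x)$.

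Symmetrically, $x_m$ occurs only in the last factor. Summation over $x_m,x_{m-1},\dots,x_{i+1}$, in this order, replaces the last $m-i$ factors by $q(y_{>i})$, and summation over all of $x$ gives $q(y)$. Neither partial summation involves a variable of the $i$th factor or of the factors treated by the other. Performing both gives~\eqref{eq:marg}.
\end{proof}

By~\eqref{eq:marg}, the conditioning variables $x_{<i}$ and $y_{>i}$ remain independent under $\Gamma$, whichever local couplings are used.

\begin{remark}
Auxiliary variables built from the past of one sequence and the future of another are classical in converse proofs~\cite{CK}. The product~\eqref{eq:cross} can also be read as a wiring of no-signaling boxes that two parties use in opposite orders. It is known that such wirings define probability laws; see~\cite{BG}. What we add is their use as transport plans in the next proposition.
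\end{remark}

\begin{proposition}\label{prop:main}
Let $\alpha\in(1,\infty]$. Let $P=(\lambda_k,p_k,q_k)_k$ be a mixture on $\cF^m\times\cN^m$ representing a matrix $S$ supported in $\supp\Vm$. Let $\bar S\in\Delta_V$ be the average, over $i=1,\dots,m$, of the law of $(x_i,y_i)$ under $S$. Then $\bar S$ is represented by a mixture $\bar P=(\bar\lambda_z,\bar p_z,\bar q_z)_z$ such that
\begin{align}
m\sum_z\bar\lambda_zh(\bar p_z)&=\sum_k\lambda_kh(p_k),\label{eq:chain}\\
m\,\varphi_\alpha(\bar P)&\le h(\lambda)+D_\alpha(S\|\Vm).\label{eq:master}
\end{align}
In addition,
\begin{equation}\label{eq:close}
m\,D(\bar S\|V)\le D_\alpha(S\|\Vm).
\end{equation}
\end{proposition}

\begin{proof}
Index $\bar P$ by the tuples $z=(k,i,a,b)$ with $a\in\cF^{i-1}$, $b\in\cN^{m-i}$ and $p_k(a)q_k(b)>0$. Set
\[
\bar\lambda_z=\frac1m\lambda_kp_k(a)q_k(b),\qquad \bar p_z=p_k(\cdot|a),\qquad \bar q_z=q_k(\cdot|b).
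\]
For fixed $k$ and $i$, the sum $\sum_{a,b}p_k(a)q_k(b)\,\bar p_z\bar q_z^\top$ is the product of the $i$th marginals of $p_k$ and $q_k$. Hence $\bar P$ represents $\bar S$, and in particular its components are admissible. The chain rule for entropy gives~\eqref{eq:chain}. Applied in reverse order, it gives the same identity for the vectors $q_k$ and $\bar q_z$.

For each $z$, let $\gamma_z$ attain $C_\alpha(\bar p_z,\bar q_z)$. For each $k$, let $\Gamma_k$ be the coupling~\eqref{eq:cross} of $p_k$ and $q_k$ built from these $\gamma_z$, with arbitrary choices when $p_k(a)q_k(b)=0$. Let $Q(k,x,y)=\lambda_k\Gamma_k(x,y)$. Then $\supp Q\subseteq\supp P$, and on $\supp Q$,
\[
\frac{Q(k,x,y)}{P(k,x,y)}=\prod_{i=1}^m\frac{\gamma_{(k,i,x_{<i},y_{>i})}(x_i,y_i)}{p_k(x_i|x_{<i})\,q_k(y_i|y_{>i})}.
\]
We also have $-\log\Vm(x,y)=\sum_ic_{x_iy_i}$. Taking expectations term by term with~\eqref{eq:marg} gives
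\[
D(Q\|P)=m\sum_z\bar\lambda_zD(\gamma_z\|\bar p_z\bar q_z^\top),\qquad
-\E_Q\log\Vm=m\sum_z\bar\lambda_z\langle c,\gamma_z\rangle.
\]
Since $\Gamma_k$ has marginals $p_k$ and $q_k$,
\[
\E_Q\log P=-h(\lambda)-\sum_k\lambda_k\big(h(p_k)+h(q_k)\big)=-h(\lambda)-m\sum_z\bar\lambda_z\big(h(\bar p_z)+h(\bar q_z)\big).
\]
Combining these three identities, and using $P(k,x,y)\le S(x,y)$, we obtain
\[
m\,\varphi_\alpha(\bar P)-h(\lambda)=\E_Q\log\frac P{\Vm}-\tau D(Q\|P)\le\E_Q\log\frac S{\Vm}-\tau D(Q\|P).
\]
If $\alpha=\infty$, the right-hand side is at most $D_\infty(S\|\Vm)$. Otherwise, by Jensen's inequality, it equals
\[
\tau\,\E_Q\log\Big[\Big(\frac S{\Vm}\Big)^{\alpha-1}\frac PQ\Big]\le\tau\log\E_P\Big(\frac S{\Vm}\Big)^{\alpha-1}=D_\alpha(S\|\Vm).
\]
This proves~\eqref{eq:master}. Finally, subadditivity and concavity of entropy give $h(S)\le mh(\bar S)$, so
\[
D_\alpha(S\|\Vm)\ge D(S\|\Vm)=m\langle c,\bar S\rangle-h(S)\ge mD(\bar S\|V).\qedhere
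\]
\end{proof}

\section{Threshold results}\label{sec:proofs}

Proposition~\ref{prop:main} provides the converses. The matching constructions follow the idea of Yu and Tan~\cite{YT18,YT20,YTcs} of sampling truncated product vectors. We define the truncation through the dual variables of the transport problem.

We use the Chernoff bounds in the following form. Let $\bar\xi$ be the average of $K$ independent copies of a variable $\xi\in[0,L]$, and let $0<\delta<1$. Then
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Pr\big(\bar\xi>(1+\delta)\mu\big)&\le e^{-\delta^2K\mu/(3L)}&&\text{if }\E\xi\le\mu,\\
\Pr\big(\bar\xi<(1-\delta)\mu\big)&\le e^{-\delta^2K\mu/(3L)}&&\text{if }\E\xi\ge\mu.
\end{aligned}
\end{equation}
Let $r$ be the vector of row sums of $V$.

\begin{lemma}\label{lem:random}
Let $\alpha\in(1,\infty]$ and $\varepsilon>0$. Let $P$ be a mixture representing $V$, let $(Z,X,Y)\sim P$, and put $\rho=\varphi_\alpha(P)$. There is $\kappa>0$ such that, for all large $m$, there is a random pair $(u,v)$ of probability vectors on $\cF^m$ and $\cN^m$, taking finitely many values, with the following properties:
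\begin{enumerate}
\item[(i)] $\E\,uv^\top\le(1+e^{-\kappa m})\Vm$;
\item[(ii)] $D_\alpha(uv^\top\|\Vm)\le m(\rho+3\varepsilon)$ for every outcome;
\item[(iii)] $u\le e^{m(I(Z;X)+3\varepsilon)}\,r^{\otimes m}$ for every outcome.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $z$ there are real vectors $\psi_z$ on $\supp p_z$ and $\chi_z$ on $\supp q_z$ with
\[
\langle p_z,\psi_z\rangle+\langle q_z,\chi_z\rangle=C_\alpha(p_z,q_z),
\]
such that $g_z(f,n)=c_{fn}-\psi_z(f)-\chi_z(n)$ satisfies
\begin{equation}\label{eq:dual}
g_z\le0\quad\text{if }\alpha=\infty,\qquad\qquad \sum_{f,n}p_z(f)q_z(n)e^{g_z(f,n)/\tau}=1\quad\text{if }\alpha<\infty.
\end{equation}
For $\alpha=\infty$ this is linear programming duality. For $\alpha<\infty$, recall that a positive matrix can be diagonally scaled to any positive row and column sums with equal totals~\cite{Sin}. We can therefore choose $\psi_z,\chi_z$ so that $\gamma^*(f,n)=p_z(f)q_z(n)e^{g_z(f,n)/\tau}$ is a coupling of $p_z$ and $q_z$. The objective defining $C_\alpha(p_z,q_z)$ then equals $\langle p_z,\psi_z\rangle+\langle q_z,\chi_z\rangle-\tau D(\gamma\|\gamma^*)$, which is maximal at $\gamma=\gamma^*$.

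For a sequence $\bz=(z_1,\dots,z_m)$, put $p_\bz=\bigotimes_ip_{z_i}$ and $q_\bz=\bigotimes_iq_{z_i}$. On their supports, define
\[
A=\log p_\bz(x)+\sum_i\psi_{z_i}(x_i),\qquad B=\log q_\bz(y)+\sum_i\chi_{z_i}(y_i),\qquad A'=\log\frac{p_\bz(x)}{r^{\otimes m}(x)}.
\]
Under $P^{\otimes m}$, each of these is a sum of $m$ independent, identically distributed, bounded variables. Moreover $\E A+\E B=m\rho$ and $\E A'=mI(Z;X)$.

Let $\mathcal A_\bz$ be the set of $x\in\supp p_\bz$ at which $A$ and $A'$ exceed these means by at most $m\varepsilon$. Define $\mathcal B_\bz$ in the same way from $B$, and put $w_\bz=p_\bz(\mathcal A_\bz)q_\bz(\mathcal B_\bz)$. By Hoeffding's inequality, there is $\kappa>0$ such that $\E(1-w_\bz)\le\delta^2$ for large $m$, where $\delta=e^{-2\kappa m}$. By Markov's inequality, the event $w_\bz\ge1-\delta$ has probability at least $1-\delta$.

Draw $\bz$ from $\lambda^{\otimes m}$ conditioned on this event. Let $u$ be $p_\bz$ conditioned on $\mathcal A_\bz$, and let $v$ be $q_\bz$ conditioned on $\mathcal B_\bz$. Then $uv^\top\le(1-\delta)^{-1}p_\bz q_\bz^\top$, and so $\E\,uv^\top\le(1-\delta)^{-2}\Vm$. This gives (i) for large $m$. The bound on $A'$ gives (iii). On $\mathcal A_\bz\times\mathcal B_\bz$,
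\[
\frac{u(x)v(y)}{\Vm(x,y)}\le\frac{e^{A+B}}{1-\delta}\prod_ie^{g_{z_i}(x_i,y_i)}\le\frac{e^{m(\rho+2\varepsilon)}}{1-\delta}\prod_ie^{g_{z_i}(x_i,y_i)}.
\]
For $\alpha=\infty$, this and~\eqref{eq:dual} give (ii). For $\alpha<\infty$, raise the inequality to the power $1/\tau$, multiply it by $u(x)v(y)\le(1-\delta)^{-1}p_\bz(x)q_\bz(y)$, and sum. By~\eqref{eq:dual},
\[
e^{D_\alpha(uv^\top\|\Vm)/\tau}\le(1-\delta)^{-\alpha}e^{m(\rho+2\varepsilon)/\tau},
\]
which gives (ii) for large $m$.
\end{proof}

\begin{theorem}\label{th:renyi}
Let $V$ be a probability matrix, $\alpha\in(1,\infty]$, $R\ge0$ and $K_m=\lfloor e^{mR}\rfloor$.
\begin{enumerate}
\item[(a)] If $R<\Phi_\alpha(V)$, there is $\kappa>0$ such that $D_\alpha(S\|\Vm)\ge\kappa m$ for all $m\ge1$ and all probability matrices $S$ with $\rank_+(S)\le K_m$.
\item[(b)] If $R>\Phi_\alpha(V)$, there are matrices $S_m$, each represented by $K_m$ components of equal weight, with $D_\alpha(S_m\|\Vm)\to0$. For $\alpha=\infty$ the convergence is exponentially fast.
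\end{enumerate}
\end{theorem}

The R\'enyi common information of order $\alpha$ is defined in~\cite{YT18} as the infimum of the rates $R$ at which equal-weight mixtures achieve $D_\alpha\to0$, or $D_\alpha/m\to0$ in the normalized version. By the theorem, both versions equal $\Phi_\alpha(V)$.

\begin{proof}
(a) The function $T\mapsto\max\{D(T\|V),\,\Phi_\alpha(T)-R\}$ is positive on the compact set $\Delta_V$, and it is lower semicontinuous by Lemma~\ref{lem:lsc}. Let $\kappa>0$ be its minimum. We may assume that $D_\alpha(S\|\Vm)$ is finite. Represent $S$ with at most $K_m$ components, so that $h(\lambda)\le mR$. Then~\eqref{eq:master} and~\eqref{eq:close} give
\[
\tfrac1mD_\alpha(S\|\Vm)\ge\max\big\{D(\bar S\|V),\ \Phi_\alpha(\bar S)-R\big\}\ge\kappa.
\]

(b) Apply Lemma~\ref{lem:random} to an optimal mixture, with $\rho=\Phi_\alpha(V)$ and $\varepsilon=(R-\rho)/6$. Put $K=K_m$, $L=e^{m(\rho+3\varepsilon)}$ and $\mu=1+e^{-\kappa m}$, so that $K/L\ge e^{3\varepsilon m}/2$. Draw $K$ independent pairs $(u_k,v_k)$, and let $S=\frac1K\sum_ku_kv_k^\top$. By (ii), $S$ is supported in $\supp\Vm$. For each $(x,y)$ in this support, the variables
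\[
\xi_k=\frac{u_k(x)v_k(y)}{\Vm(x,y)}
\]
are independent and identically distributed with mean at most $\mu$. Their average is $\bar\xi=S(x,y)/\Vm(x,y)$.

Suppose that $\alpha=\infty$. Then $\xi_k\le L$. By~\eqref{eq:chernoff} and a union bound, the inequality $S\le(1+e^{-\varepsilon m})\mu\Vm$ fails with probability at most $(FN)^m\exp(-e^{\varepsilon m}/6)$, which tends to zero. For large $m$, some outcome therefore has $D_\infty(S\|\Vm)\le e^{-\varepsilon m}+e^{-\kappa m}$.

Suppose that $\alpha<\infty$, and put $s=\alpha-1$. Draw $(x,y)$ from $\Vm$, independently of the pairs, and let
\[
M=\E\,\bar\xi^{\,\alpha}=\E\,e^{sD_\alpha(S\|\Vm)}\in[1,\infty).
\]
By symmetry $M=\E[\xi_1\bar\xi^{\,s}]$, and by (ii) $\E\,\xi_1^\alpha\le L^s$. Write $\bar\xi=\xi_1/K+\xi'$. Then $0\le\xi'\le\bar\xi$, and $\xi'$ is independent of $\xi_1$ given $(x,y)$. For every $\eta>0$ there is a constant $C=C(\eta,s)$ with $(t+t')^s\le Ct^s+(1+\eta)(t')^s$ for all $t,t'\ge0$. Hence, using Jensen's inequality in the last step,
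\[
M\le C(L/K)^s+(1+\eta)\mu\,\E\,\bar\xi^{\,s}\le C(L/K)^s+(1+\eta)\mu\,M^{s/\alpha}.
\]
Dividing by $M^{s/\alpha}\ge1$ gives $M^{1/\alpha}\le C(L/K)^s+(1+\eta)\mu$. Letting $m\to\infty$ and then $\eta\to0$ shows that $M\to1$. Some outcome has $D_\alpha(S\|\Vm)\le\tau\log M$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:under}]
Combine the case $\alpha=\infty$ of Theorem~\ref{th:renyi} with~\eqref{eq:Dinf} applied to $\Vm$.
\end{proof}

\subsection{Exact common information}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Apply Proposition~\ref{prop:main} with $\alpha=\infty$ to any mixture representing $S=\Vm$. Then $\bar S=V$, and~\eqref{eq:master} gives $h(\lambda)\ge m\RU(V)$. Thus $G(\Vm)\ge m\RU(V)$. The bound $G\le\log\rank_+$ holds because a law on $K$ points has entropy at most $\log K$.

Conversely, let $R>\RU(V)$. By Theorem~\ref{th:under}(b), there are under-approximations of $\Vm$ with at most $e^{mR}$ terms and mass $1-\delta_m$, where $\delta_m\to0$. The residual is nonnegative, so its rows complete the under-approximation to an exact NMF. This adds at most $F^m$ terms, of total weight $\delta_m$. Consequently
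\[
G(\Vm)\le\log2+mR+\delta_m\,m\log F,
\]
and $\overline G(V)\le R$.
\end{proof}

We can now say exactly when under-approximation has the same rate as two-sided approximation. That the condition below is sufficient was shown in~\cite{YT20}.

\begin{corollary}\label{cor:wyner}
We have $\overline G(V)=\RW(V)$ if and only if some mixture attaining $\RW(V)$ has the following property: for every $z$, the submatrix of $V$ on $\supp p_z\times\supp q_z$ has rank one.
\end{corollary}

\begin{proof}
For a mixture $P$ representing $V$, we have $\sum_z\lambda_z\langle c,p_zq_z^\top\rangle=h(V)$. Therefore
\[
\varphi_\infty(P)=I(Z;X,Y)+\sum_z\lambda_z\big[C_\infty(p_z,q_z)-\langle c,p_zq_z^\top\rangle\big],
\]
and every bracket is nonnegative. By Theorem~\ref{th:exact} and attainment in~\eqref{eq:RU}, $\overline G(V)=\RW(V)$ holds exactly when all brackets vanish for some mixture attaining $\RW(V)$.

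The point $p_zq_z^\top$ lies in the relative interior of $\Pi(p_z,q_z)$. Its bracket thus vanishes exactly when $\langle c,\cdot\rangle$ is constant on this polytope. This means that $c_{fn}$ is a function of $f$ plus a function of $n$ on $\supp p_z\times\supp q_z$, which is the rank-one condition.
\end{proof}

\subsection{Exact channel synthesis}

In exact channel synthesis~\cite{YTcs}, a sender observes $x\sim r^{\otimes m}$. She shares with a receiver a seed $J$ that is uniform on a finite set and independent of $x$. From $(x,J)$ she produces a finitely valued message $M$, and from $(M,J)$ the receiver produces $y$. Both may use private randomness, and the law of $(x,y)$ must be exactly $\Vm$. Such a protocol \emph{achieves} $(R,R_0)$ if $h(M|J)\le mR$ and $h(J)\le mR_0$. The \emph{rate region} is the closure of the set of pairs achieved for some $m$. The next theorem shows that it coincides with the inner bound of~\cite{YTcs}.

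\begin{theorem}\label{th:channel}
For every probability matrix $V$, the rate region consists of the pairs $(R,R_0)\in\mathbb R_+^2$ for which some mixture $P$ representing $V$, with $(Z,X,Y)\sim P$, satisfies
\begin{equation}\label{eq:region}
R\ge I(Z;X)\qquad\text{and}\qquad R+R_0\ge\varphi_\infty(P).
\end{equation}
\end{theorem}

\begin{proof}
The set described by~\eqref{eq:region} is closed, because the points $(pq^\top,h(p),\varphi_\infty(p,q))$ with $(p,q)$ admissible have a compact convex hull.

Consider a protocol achieving $(R,R_0)$. Given $k=(J,M)$, the sequences $x$ and $y$ are independent. Thus $k$ indexes a mixture representing $\Vm$, with $h(\lambda)\le m(R+R_0)$. The mixture $\bar P$ of Proposition~\ref{prop:main} represents $V$, and $\varphi_\infty(\bar P)\le R+R_0$ by~\eqref{eq:master}. For $(Z,X,Y)\sim\bar P$, identity~\eqref{eq:chain} gives
\[
mI(Z;X)=mh(r)-\sum_k\lambda_kh(p_k)=I(J,M;x)=I(M;x\,|\,J)\le mR.
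\]

For the other inclusion, it suffices by closure to treat pairs for which both inequalities in~\eqref{eq:region} hold with slack $6\varepsilon>0$. Put $K_0=\lfloor e^{mR_0}\rfloor$ and $K_1=\lfloor e^{mR}\rfloor$. Draw independent pairs $(u_{jl},v_{jl})$, for $j\le K_0$ and $l\le K_1$, from Lemma~\ref{lem:random} with $\alpha=\infty$. Let $\sigma=(1+e^{-\varepsilon m})(1+e^{-\kappa m})$. For large $m$, some outcome satisfies
\[
\frac1{K_0K_1}\sum_{j,l}u_{jl}v_{jl}^\top\le\sigma\Vm\qquad\text{and}\qquad\frac1{K_1}\sum_lu_{jl}\le\sigma r^{\otimes m}\quad\text{for all }j.
\]
Indeed, there are exponentially many scalar inequalities here, and by (i)--(iii) and~\eqref{eq:chernoff} each fails with probability at most $\exp(-e^{\varepsilon m}/12)$. Let $E=\Vm-(\sigma K_0K_1)^{-1}\sum_{j,l}u_{jl}v_{jl}^\top\ge0$.

Let $J$ be uniform on $\{1,\dots,K_0\}$. Given $x$ and $J=j$, the sender transmits $l$ with probability $u_{jl}(x)/(\sigma K_1r^{\otimes m}(x))$, and the receiver then draws $y\sim v_{jl}$. This contributes $\Vm-E$ to the joint law of $(x,y)$. With the remaining probability, the sender draws $y$ proportionally to $E(x,\cdot)$ and transmits it in full. The probability of observing $x$ and taking this second branch is the $x$th row sum of $E$, so the branch contributes exactly $E$. Finally,
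\[
h(M)\le\log2+mR+(1-1/\sigma)\,m\log N=mR+o(m),
\]
so $(R,R_0)$ belongs to the rate region.
\end{proof}

\section{Examples}\label{sec:examples}

Both $\RU$ and $\RO$ are at least $\RW$. For $\RU$ this appears in the proof of Corollary~\ref{cor:wyner}, and for $\RO$ it follows by taking $T=V$ in~\eqref{eq:RO}. Table~\ref{tab:rates} shows that either one-sided formulation can require exponentially more factors than the other. We derive its last two columns below.

\begin{table}[ht]
\centering
\caption{Rates, in nats, for two $2$-by-$2$ matrices. The values of $\RW$ are classical~\cite{Wyn}.}\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
$V$ & $\RW$ (two-sided) & $\RU$ (under) & $\RO$ (over)\\ \hline
$\frac1{10}\left(\begin{smallmatrix}9&0\\0&1\end{smallmatrix}\right)$ & $\approx0.325$ & $\approx0.325$ & $\log\frac85\approx0.470$\\ \hline
$\frac1{18}\left(\begin{smallmatrix}5&4\\4&5\end{smallmatrix}\right)$ & $\approx0.107$ & $\frac13\log\frac85\approx0.157$ & $<0.134$\\ \hline
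\end{tabular}
\end{table}

\paragraph{Diagonal matrices.}
Let $V=\operatorname{diag}(r)$. Admissible pairs are point masses, so $\RU(V)=h(r)$. In~\eqref{eq:RO} we have $T=\operatorname{diag}(t)$ and $X=Y$. Then $I(X;Y|Z)=h(X|Z)$ takes every value in $[0,h(t)]$, and $I(Z;X,Y)=h(t)-h(X|Z)$. Hence
\[
\RO(V)=\max_t\big[h(t)-D(t\|r)\big]=\max_t\,2\sum_ft_f\log\frac{\sqrt{r_f}}{t_f}=2\log\sum_f\sqrt{r_f}.
\]

\paragraph{A positive matrix.}
Index the rows and columns of the second matrix by $\pm1$, so that $\E[XY]=1/9$. It is represented by the mixture $P$ in which $Z=\pm1$ is uniform and each of $X,Y$ equals $Z$ with probability $2/3$.

We first evaluate~\eqref{eq:RU}, recovering the value from~\cite{YT20}. If $p$ and $q$ have means $s$ and $s'$, the least probability of $X=Y$ under a coupling is $\omega=|s+s'|/2$. Put $g(s)=\log2-h(p)=\sum_{j\ge1}s^{2j}/(2j(2j-1))$. Since $g$ is even and convex,
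\[
\varphi_\infty(p,q)=\log\tfrac98-\omega\log\tfrac54+g(s)+g(s')\ge\ell(\omega^2),\qquad
\ell(w)=\log\tfrac98-\sqrt w\log\tfrac54+2g(\sqrt w).
\]
The function $\ell$ is convex on $[0,1]$ and increasing on $[1/9,1]$. In a mixture representing $V$, the average of $\omega^2\ge ss'$ is at least $1/9$. Thus $\RU(V)\ge\ell(1/9)=\frac13\log\frac85$, and $P$ attains this value.

To bound $\RO(V)$, let $(X,Y)\sim T$ and $t=\Pr(X=Y)$. Draw $Z$ from $P(\cdot|X,Y)$, and let $Q$ be the joint law. Then $Z=X$ with probability $4/5$ when $X=Y$, and $Z$ is uniform otherwise. It follows that $I(Z;X,Y)\le t\,g(3/5)\le0.193\,t$. The chain rule gives
\[
D(T\|V)=D(Q\|P)=I(X;Y|Z)+\beta,
\]
where $\beta$ is the sum of the divergences between $Q$ and $P$ for $Z$, for $X$ given $Z$, and for $Y$ given $Z$. Since $Q(X=Z)=Q(Y=Z)=\frac12+0.3\,t$, Pinsker's inequality and convexity give $\beta\ge(0.6\,t-\frac13)^2$.

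Now erase $Z$ independently with probability $\min\{1,\beta/I(Z;X,Y)\}$, taken to be $1$ if the denominator vanishes. This reduces $I(Z;X,Y)$ by $\beta$, or to zero. It increases $I(X;Y|Z)$ by at most $\beta$, because $I(X;Y)\le I(X;Y|Z)+I(Z;X,Y)$. The new variable is therefore feasible in~\eqref{eq:RO}, and
\[
\RO(V)\le\max_{t}\big[0.193\,t-(0.6\,t-\tfrac13)^2\big]<0.134.
\]

\section{Conclusion}

We determined the threshold rate for under-approximating the Kronecker powers of any fixed nonnegative matrix, and showed that it equals the exact common information rate. It is given by the finite-dimensional problem~\eqref{eq:RU}. The converse rests on the crossed coupling of Lemma~\ref{lem:cross}, which also settles, for finite alphabets, the R\'enyi common information of orders above one and exact channel synthesis. The comparison with over-approximation shows that neither formulation of~\cite{LNGG} always needs fewer factors.

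Questions for further work include:
\begin{itemize}
\item The case of nonnegative tensors of order three or more. Our coupling gives opposite orders to two indices, and has no evident analogue for three.
\item The numerical solution of~\eqref{eq:RU}. Certified lower bounds on its value bound the nonnegative rank of all Kronecker powers of $V$ at once.
\item The behavior of $\und_K(\Vm)$ when $\log K-m\RU(V)$ is of order $\sqrt m$.
\end{itemize}

\appendix

\section{Proof of the over-approximation threshold}\label{app:over}

We prove Theorem~\ref{th:over}. A variable $Z$ jointly distributed with $(X,Y)\sim T$ corresponds to a decomposition $T=\sum_z\lambda_zT_z$ into probability matrices. For fixed $T$, both $I(Z;X,Y)$ and $I(X;Y|Z)$ are averages of continuous functions of $T_z$. As in Lemma~\ref{lem:lsc}, the minimum of either one under an upper bound on the other is therefore attained, with at most $FN+1$ values of $Z$.

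\paragraph{Part (a).}
Since $R<\RO(V)$, there are $T\in\Delta_V$ and $\kappa>0$ such that, for $(X,Y)\sim T$,
\begin{equation}\label{eq:gap}
I(Z;X,Y)\le R\quad\Longrightarrow\quad I(X;Y|Z)\ge D(T\|V)+\kappa.
\end{equation}
Let $\mu S\ge\Vm$, where $S$ is represented by a mixture $P$ with at most $K_m$ components. Draw $(x,y)\sim T^{\otimes m}$, then draw $k$ from $P(\cdot|x,y)$, and let $Q$ be the joint law. Since $x$ and $y$ are independent given $k$ under $P$, the chain rule gives
\[
I_Q(x;y\,|\,k)\le D(Q\|P)=D(T^{\otimes m}\|S)\le mD(T\|V)+\log\mu.
\]
Let $i$ be uniform on $\{1,\dots,m\}$ and independent of the rest. Put $Z=(i,k,x_{<i},y_{<i})$ and $(X,Y)=(x_i,y_i)\sim T$. Then
\[
h(x,y|k)=m\,h(X,Y|Z),\qquad h(x|k)\ge m\,h(X|Z),\qquad h(y|k)\ge m\,h(Y|Z).
\]
It follows that $mI(Z;X,Y)=I_Q(k;x,y)\le mR$ and $mI(X;Y|Z)\le I_Q(x;y|k)$. Now~\eqref{eq:gap} gives $\log\mu\ge\kappa m$.

\paragraph{Part (b).}
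Write $\RO=\RO(V)$, and put $\varepsilon=(R-\RO)/6$ and $K=\lceil e^{m(\RO+5\varepsilon)}\rceil$. The \emph{type} of $(x,y)$ is the empirical law of its $m$ pairs of letters. There are at most $(m+1)^{FN}$ types, and only those in $\Delta_V$ have to be covered.

\emph{A covering estimate.} Let $Q$ be a law of $(Z,X,Y)$ with $(X,Y)\sim T$. Let $\lambda$ be the law of $Z$, and let $p_z,q_z$ be the conditional laws of $X$ and $Y$. Let $S$ be the average of $p_\bz q_\bz^\top$ over $K$ independent draws $\bz\sim\lambda^{\otimes m}$. Fix $(x,y)\in\supp T^{\otimes m}$. On the support of the posterior law $\prod_iQ(z_i|x_i,y_i)$, put
\[
\iota_1=\sum_i\log\frac{Q(z_i|x_i,y_i)}{\lambda_{z_i}},\qquad
\iota_2=\sum_i\log\frac{Q(x_i,y_i|z_i)}{p_{z_i}(x_i)q_{z_i}(y_i)},
\]
so that $p_\bz(x)q_\bz(y)=T^{\otimes m}(x,y)e^{\iota_1-\iota_2}$. Suppose that the event $\{\iota_1\le m(\RO+2\varepsilon),\ \iota_2\le b\}$ has posterior probability at least $\mu\ge1/2$. Let $\xi$ equal $e^{\iota_1}$ on this event and zero elsewhere. Under $\lambda^{\otimes m}$ it has mean at least $\mu$. By~\eqref{eq:chernoff},
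\begin{equation}\label{eq:cover}
S(x,y)\ge(1-e^{-\varepsilon m})\,\mu\,e^{-b}\,T^{\otimes m}(x,y),
\end{equation}
except with probability $\exp(-e^{\varepsilon m}/6)$. For large $m$, one outcome of $S$ thus satisfies~\eqref{eq:cover} at all pairs $(x,y)$ that meet the hypothesis.

\emph{Types near $V$.} Apply the estimate with $T=V$ and with a law $Q$ for which $I(X;Y|Z)=0$ and $I(Z;X,Y)\le\RO$. Then $\iota_2=0$. The posterior mean of $\iota_1/m$ is a fixed linear function of the type of $(x,y)$, equal to $I(Z;X,Y)$ at $V$. Hence there is $\eta>0$ such that this mean is at most $\RO+\varepsilon$ for all types $T'$ with $D(T'\|V)\le\eta$. By Hoeffding's inequality, the hypothesis holds for all pairs of these types, with $b=0$ and $\mu=1-e^{-\kappa'm}$ for some $\kappa'>0$. A multiple of $S$ whose mass is exponentially close to one therefore dominates $\Vm$ on them.

\emph{Other types.} Fix $\theta\in(0,1)$ with $\theta\log F\le\varepsilon$. Let $T\in\Delta_V$ be a type with $D(T\|V)>\eta$. Take a minimizer $Z$ in~\eqref{eq:RO} with at most $FN+1$ values. Independently, with probability $\theta$, replace it by $X$, and record which case occurred. The new variable takes at most $FN+F+1$ values and satisfies
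\[
I(Z;X,Y)\le\RO+\varepsilon,\qquad I(X;Y|Z)\le(1-\theta)D(T\|V).
\]
For $(x,y)$ of type $T$, the posterior means of $\iota_1/m$ and $\iota_2/m$ are exactly these two mutual informations.

Each summand of $\iota_1$ or $\iota_2$ is a signed sum of at most four logarithms of marginal probabilities of $Q$. Since $t\log^2t\le1$ on $[0,1]$, its second moment under $Q$ is at most $16FN(FN+F+1)$. As $(x,y)$ has type $T$, the posterior variances of $\iota_1$ and $\iota_2$ are at most $m$ times this constant. By Chebyshev's inequality, the hypothesis holds for large $m$, uniformly in $T$, with $\mu=1/2$ and
\[
b=m\big((1-\theta)D(T\|V)+\theta\eta/2\big).
\]
On pairs of type $T$ we have $T^{\otimes m}(x,y)=e^{mD(T\|V)}\Vm(x,y)$. By~\eqref{eq:cover}, a multiple of $S$ of mass at most $4e^{-m\theta\eta/2}$ dominates $\Vm$ on these pairs.

The sum of all these matrices dominates $\Vm$. It has at most $((m+1)^{FN}+1)K$ rank-one terms, which is at most $K_m$ for large $m$. Its mass exceeds one by an exponentially small amount. \qed

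\end{document}
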